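# The query complexity of U-statistics with purified unitary access

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $h$ be a known symmetric function of $k$ independent samples from a distribution on a finite set. The distribution is given by a preparation unitary with arbitrary garbage, and inverse and controlled queries are allowed. For fixed $k$, we show that $\Theta(1+\max_j(\sigma_j/r)^{2/(j+1)})$ queries are sufficient, and for worst-case $h$ necessary, to estimate the mean of $h$ within $r$. Here $\sigma_j>0$ is a known bound on the norm of the $j$th Hoeffding component. The corresponding classical exponent is $2/j$. For $k=2$ we go beyond the worst case. For every $h$ and every known reference distribution $p$, we determine the smallest change in the mean that $T$ queries detect among alternatives $q\le 2p$, up to absolute constant factors in the change and in $T$. The answer is given by explicit convex programs. They involve a mixed $L^4(L^2)$ norm, and their value is not determined by the spectrum of $h$. The known rates for mean estimation and uniformity testing appear as special cases. Our algorithms come from adversary witnesses built from product states and coherent states. Our lower bounds come from an adversary built from conditional expectations.

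## 1 Introduction

Many quantities in statistics are averages of a function of several independent samples. Examples are the variance, the collision probability, rank correlations, and the squared maximum mean discrepancy [11]. Suppose that the program producing the samples can be run coherently and in reverse. How accurately can such an average be determined with a given number of runs?

The classical theory goes back to Hoeffding [13]. Averaging the function over all subsets of $n$ samples gives a *U-statistic*. Its standard deviation is of order $\sum_j\sigma_jn^{-j/2}$, where $\sigma_j$ measures the interactions among $j$ arguments. In high-dimensional testing the term $j=1$ often vanishes under the null hypothesis, so the higher terms set the sample complexity.

The quantum theory is settled for functions of one sample. Following Montanaro [18] and Hamoudi [12], Kothari and O'Donnell [16] obtained error $O(\sigma_1/T)$ from $T$ queries, which is optimal by a bound of Nayak and Wu [19]. For two samples, the best understood case is uniformity testing on $d$ labels. The algorithms of Canonne, Kothari, and O'Donnell [9] and of Luo, Wang, and Li [17] use $O(\min\{d^{1/3}\varepsilon^{-4/3},\sqrt d/\varepsilon\})$ queries, and [20] proves a matching lower bound. The general lower-bound tools do not give the corresponding answer for other functions. Sample-to-query lifting [10] yields only the square root of the classical complexity. The moment-matching theorems of Kayal, Magniez, Sen, and Szabó [15] concern problems invariant under relabeling.

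We prove that the optimal worst-case error at every fixed order is $\sum_j\sigma_jT^{-(j+1)/2}$, given the bounds $\sigma_j$. Thus coherent access divides each of Hoeffding's terms by $\sqrt T$. For order two, we then solve the local detection problem separately for each function and each reference distribution. The solution identifies the two branches of the uniformity bound with two norms of a covariance kernel. It also shows that functions with the same spectrum can have polynomially different query complexities.

The main difficulty is the lower bound for an arbitrary function. There is no symmetry to exploit, and hard alternatives must correlate the probabilities of different labels. We first reduce query lower bounds to three conditions on classical conditional laws. We verify these conditions for noisy observations of a Gaussian field, using a cutoff on both its posterior mean and its loss of posterior variance. Finally, we round the field to a distribution. The set of admissible covariances is closed under entrywise powers, which lets the rounding lose only a constant factor.

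The lower-bound argument uses the adversary progress measure [14, 5]. From [20] we take the reflection oracles, the random phases, the use of a quadratic cutoff, and the idea that posterior covariance controls the directions omitted by the adversary. The upper bounds use the dual adversary method for unitary oracles [4, 8]. Storing $n$ samples and then paying $\sqrt n$ per step is the tradeoff in Ambainis's walk [2], whose exponent $k/(k+1)$ is optimal for $k$-sum [7]. Our worst-case instances hide information in the manner of the orthogonal arrays of [7, 6]. The rounding starts from the arcsine identity used in proofs of Grothendieck's inequality [1].

### 1.1 The model and the main results

An *oracle* for a distribution $p$ on a finite set $\Omega$ is a unitary $U$ on a finite-dimensional space with

$$U|0\rangle=\sum_{x\in\Omega}\sqrt{p_x}\,|x\rangle|\psi_x\rangle,\qquad \|\psi_x\|=1 .$$

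A query is a call to $U$ or $U^\dagger$, possibly controlled. An algorithm must succeed with probability at least $2/3$ on every oracle satisfying the promise, with a query bound independent of the garbage dimension. We count queries only and make no claim about running time.

A *kernel of order $k$* is a symmetric function $h:\Omega^k\to\mathbb R$. Put $\theta_h(p)=\mathbb E_{p^{\otimes k}}h$. The Hoeffding decomposition at $p$ is

$$h(x_1,\dots,x_k)=\theta_h(p)+\sum_{\emptyset\ne A\subseteq[k]}h_{|A|}(x_A),$$

where each $h_j$ has mean zero in each argument. For $n\ge k$, the average $F_n$ of $h$ over all $k$-subsets of $n$ samples has mean $\theta_h(p)$. By orthogonality,

$$\operatorname{Var}F_n=\sum_{j=1}^k\binom kj^2\binom nj^{-1}\|h_j\|_{L^2(p^{\otimes j})}^2. \tag{1}$$

**Theorem 1.** *Fix $k\ge1$. Let $\sigma_1,\dots,\sigma_k,r>0$ be given, and put*

$$T_*=1+\max_{1\le j\le k}(\sigma_j/r)^{2/(j+1)}.$$

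*Consider estimating $\theta_h(p)$ within $r$, for a known kernel $h$ of order $k$ and an unknown $p$ promised to satisfy $\|h_j\|_{L^2(p^{\otimes j})}\le\sigma_j$ for all $j$.*

*(a) For every $\Omega$ and $h$, $O_k(T_*)$ queries suffice.*

*(b) For some $\Omega$ and $h$, depending on the parameters, $\Omega_k(T_*)$ queries are necessary.*

In particular, if (1) and the bounds $\sigma_j$ guarantee standard deviation at most $r$ from $S$ samples, then $O_k(S^{k/(k+1)})$ queries achieve error $r$. This exponent is optimal.

For the second theorem, fix a known distribution $p$ of full support. Norms and inner products of functions on $\Omega$ are those of $L^2(p)$. A function $M:\Omega^2\to\mathbb R$ acts on this space by $(Mf)(x)=\mathbb E_{y\sim p}M(x,y)f(y)$. We write

$$\langle B,M\rangle=\mathbb E_{p\otimes p}[B(x,y)M(x,y)],\qquad 
\|M\|_{a,2}=\big(\mathbb E_{x\sim p}\|M(x,\cdot)\|^a\big)^{1/a}.$$

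Thus $\|M\|_{2,2}$ is the Hilbert–Schmidt norm. For $T\ge1$, define the compact convex set

$$\mathcal S_T=\big\{\Sigma\succeq0:\ \max_x\Sigma(x,x)\le1,\ \ \|\Sigma\|_{\rm op}\le T^{-2},\ \ \|\Sigma\|_{4,2}\le T^{-3/2}\big\}. \tag{2}$$

For a kernel $h$ of order two with components $h_1,h_2$ at $p$, set

$$R_1=\max_{\Sigma\in\mathcal S_T}\langle h_1,\Sigma h_1\rangle^{1/2},\qquad 
R_2=\max_{\Sigma\in\mathcal S_T}|\langle h_2,\Sigma\rangle|,\qquad 
\mathcal R(T)=2R_1+R_2 .$$

**Theorem 2.** *Let $\Omega$, $p$, and the order-two kernel $h$ be arbitrary as above, and let $T\ge1$. Consider distinguishing*

$$q=p\qquad\text{from}\qquad q\le2p\ \text{ and }\ |\theta_h(q)-\theta_h(p)|\ge r,$$

*given an oracle for $q$.*

*(a) If $r>\mathcal R(T)$, then $O(T)$ queries suffice.*

*(b) If $0<r\le\mathcal R(T)/56$, then $\Omega(T)$ queries are necessary.*

*The implied constants are absolute.*

No positivity is required of $h$. When $h=h_2\succeq0$, the problem is goodness-of-fit testing in maximum mean discrepancy.

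For example, suppose that $h_1=0$ and that $h_2$ is an orthogonal projection of rank $m$. Suppose its diagonal equals $m/\beta$ on a set of probability $\beta$ and vanishes elsewhere. Then

$$\mathcal R(T)=\min\{\beta,\ mT^{-2},\ \beta^{1/4}\sqrt m\,T^{-3/2}\}.$$

The three constraints in (2) give the three upper bounds, the last by Hölder's inequality, and a multiple of $h_2$ attains their minimum. The nonzero spectrum does not depend on $\beta$, but the answer does. Taking $\beta=1$, $m=d-1$, and $r=\varepsilon^2\le1/56$ gives the rate $\min\{d^{1/3}\varepsilon^{-4/3},\sqrt d/\varepsilon\}$ of [9, 20], here for separation in $\chi^2$-divergence.

For translation-invariant kernels we obtain closed forms for both detection and estimation.

**Corollary 3.** *Let $p$ be uniform on a finite abelian group, and let the kernel $h(x,y)$ be a nonconstant function of $x-y$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the absolute eigenvalues of $h_2$, padded with zeros. For every integer $T\ge1$,*

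$$\mathcal R(T)=\Theta\Big(T^{-2}\sum_{j\le T}\lambda_j+T^{-3/2}\Big(\sum_{T<j\le T^3}\lambda_j^2\Big)^{1/2}\Big).$$

*Put $\mathcal E(T)=\lambda_1/T+T^{-3/2}(\sum_{j\le T^3}\lambda_j^2)^{1/2}$. Under the promise $q\le2p$, one can estimate $\theta_h(q)$ within $2\mathcal E(T)$ using $O(T)$ queries. For an absolute $c>0$, error $c\,\mathcal E(T)$ requires $\Omega(T)$ queries.*

We do not prove an analogue of Theorem 2 for higher orders. There, special structure can give further savings, as it does for $k$-distinctness [3].

## 2 Witnesses from stored samples

Let $U$ and $U'$ range over two sets of oracles on a common space, and write $v=U|0\rangle$ and $v'=U'|0\rangle$. Below, $a$ denotes a vector depending only on $U$, and $b'$ a vector depending only on $U'$. Inner products are conjugate-linear in their first argument. A real function $f$ on $\Omega$ acts on the label register by multiplication, and

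$$\langle v',fv'\rangle-\langle v,fv\rangle=\langle v'-v,fv'\rangle+\langle fv,v'-v\rangle. \tag{3}$$

Let $\hat U=|0\rangle\langle1|\otimes U+|1\rangle\langle0|\otimes U^\dagger$, extended by the identity to any auxiliary Hilbert space. This is a Hermitian unitary. A function of $(U,U')$ has *cost at most $C$* if it equals $\langle a,(\hat U-\hat U')b'\rangle$ with $\sup\|a\|\,\sup\|b'\|\le C$. We use three rules.

1. The functions $\langle a,(v'-v)\otimes b'\rangle$ and $\langle(v'-v)\otimes a,b'\rangle$ have cost at most $\sup\|a\|\sup\|b'\|$. This holds because $\hat U|1\rangle|0\rangle=|0\rangle v$.
2. Costs are subadditive, by balancing the two norms in each summand and taking direct sums.
3. Multiplication by $\langle a,b'\rangle$ multiplies the cost by at most $\sup\|a\|\sup\|b'\|$, by taking tensor products.

The next lemma is a form of the dual adversary theorem [4, 8]. We include the short argument.

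**Lemma 1.** *If the constant function $1$ has cost at most $C$, then $O(1+C)$ queries distinguish the two sets.*

*Proof.* Rescale so that $\|a\|^2,\|b'\|^2\le C$. Put $w=(a,\hat Ua)$ and $w'=(-\hat U'b',b')$, so that $\langle w,w'\rangle=1$. Let $S_U$ apply $\hat U$ to both coordinates and swap them. Then $S_Uw=w$ and $S_{U'}w'=-w'$.

Adjoin an orthogonal unit vector $e$, fixed by every $S_U$ and $S_{U'}$. Each $e+w$ is orthogonal to each $e-w'$. Hence one oracle-independent reflection $V$ fixes all the former vectors and negates all the latter. It follows that

$$VS_U(e+w)=e+w,\qquad VS_{U'}(e+w')=-e+w'.$$

Now adjoin orthonormal vectors $e_1,\dots,e_L$ and apply this operation $L$ times, with $e_i$ in the role of $e$ at step $i$. The vector $\sum_ie_i+w$ is fixed, while $\sum_ie_i+w'$ goes to $-\sum_ie_i+w'$. So $L^{-1/2}\sum_ie_i$ is mapped to within $2\sqrt{2C/L}$ of itself or of its negative, according to the case. A Hadamard test with $L=O(1+C)$ finds the sign.

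To keep the workspace finite-dimensional, apply the construction to finite nets of the two sets, of mesh a small multiple of $1/L$. A hybrid argument extends correctness to all the oracles. $\square$

**Lemma 2.** *Let $F:\Omega^n\to\mathbb R$, $t\in\mathbb R$, and $r>0$. Under the promise that $F$ has standard deviation at most $\sigma$ on independent samples, $O(n+\sqrt n\,\sigma/r)$ queries distinguish $\mathbb EF\le t-r/2$ from $\mathbb EF\ge t+r/2$.*

*Proof.* Let $\theta\le t-r/2$ and $\theta'\ge t+r/2$ be the two means, and put $u=v^{\otimes n}$ and $u'=v'^{\otimes n}$. The function

$$1-\langle u,u'\rangle=\langle v,v-v'\rangle\sum_{i=0}^{n-1}\langle v,v'\rangle^i$$

has cost at most $n$. Moreover,

$$(\theta'-\theta)\langle u,u'\rangle=\langle(F-\theta)u,u'\rangle-\langle u,(F-\theta')u'\rangle. \tag{4}$$

The vector $a=(F-\theta)u$ is orthogonal to $u$ and has norm at most $\sigma$. Decompose it orthogonally as $\sum_ia_i$, where $i$ is the first tensor position orthogonal to $v$. Then

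$$\langle a,u'\rangle=\sum_{i=1}^n\big\langle a_i,\ v'^{\otimes(i-1)}\otimes(v'-v)\otimes v'^{\otimes(n-i)}\big\rangle .$$

After reordering tensor factors, this has the form in rule 1 with vectors $\bigoplus_ia_i$ and $\bigoplus_iv'^{\otimes(n-1)}$. Its cost is at most $\sigma\sqrt n$. The other term of (4) is symmetric.

Finally,

$$\frac1{\theta'-\theta}=\int_0^\infty e^{-s(t-\theta)}e^{-s(\theta'-t)}\,ds$$

is an inner product of vectors of norm at most $r^{-1/2}$. Therefore $\langle u,u'\rangle$ has cost at most $2\sigma\sqrt n/r$, and Lemma 1 applies. $\square$

*Proof of Theorem 1(a).* Put $\epsilon(n)=\sum_j\sigma_jn^{-(j+1)/2}$. By (1), $F_n$ has standard deviation $O_k(\sqrt n\,\epsilon(n))$. Lemma 2 therefore resolves a gap of length $\epsilon(n)$ with $O_k(n)$ queries.

Let $n_i=2^ik$, and let $L\ge0$ be least with $3\epsilon(n_L)\le r$. Then $n_L=O_k(T_*)$. By Chebyshev's inequality, one evaluation of $h$ gives an interval of length $O_k(\epsilon(n_0))$ that contains $\theta_h(p)$ with probability at least $0.9$.

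At stage $i=0,\dots,L$, repeat the following while the interval is longer than $3\epsilon(n_i)$. Test a central gap of length $\epsilon(n_i)$, and discard the part of the interval beyond the gap on the rejected side. Each test multiplies the length by at most $2/3$, so a stage has $O_k(1)$ tests.

Use $O_k(L-i+1)$ repetitions for each test at stage $i$, making the total probability of a wrong answer at most $0.1$. The query count is $\sum_iO_k((L-i+1)n_i)=O_k(n_L)$. $\square$

We now fix the null distribution $p$. An alternative $q\le2p$ has the form $q=p(1+\phi)$ with $\mathbb E_p\phi=0$ and $|\phi|\le1$. For a kernel of order two,

$$\theta_h(q)-\theta_h(p)=2\langle h_1,\phi\rangle+\langle\phi,h_2\phi\rangle. \tag{5}$$

The second test in the next lemma stores different labels at different rates. This is the source of the mixed norm.

**Lemma 3.** *For $T\ge1$, $O(T)$ queries distinguish $p$ from each of the following classes of alternatives $q=p(1+\phi)\le 2p$.*

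*(i) Those with $\|A\phi\|\ge1/4$, where $A$ is a given linear map of Hilbert–Schmidt norm at most $T$.*

*(ii) Those with $\langle\phi,B\phi\rangle\ge1/2$ and $\|B\phi\|,\|B^{\mathsf T}\phi\|\le T$, where $B:\Omega^2\to\mathbb R$ is given and $\|B\|_{4/3,2}\le T^{3/2}$.*

*Proof.* Let $U$ be an oracle for $p$ and $U'$ an oracle for $q$.

(i) Write $\mu=A\phi$ as $\mu_i=\langle g_i,\phi\rangle$, with $\sum_i\|g_i\|^2\le T^2$. Put $b'=\mu/\|\mu\|^2$, so that $\|b'\|\le4$. By (3),

$$1=\Big\langle v'-v,\sum_ib_i'g_iv'\Big\rangle+\Big\langle\sum_ig_iv\otimes|i\rangle,\ (v'-v)\otimes b'\Big\rangle .$$

Since $q\le2p$, both terms have cost $O(T)$.

(ii) Put $\rho(x)=\|B(x,\cdot)\|$ and $\lambda=\rho^{2/3}$. Then $\mathbb E_p\lambda^2=\mathbb E_p\rho^{4/3}\le T^2$. For a vector $u$, the coherent state

$$c(u)=e^{-\|u\|^2/2}\bigoplus_{n\ge0}\frac{u^{\otimes n}}{\sqrt{n!}}$$

is a unit vector. Let $c=c(\sqrt\lambda v)$ and $c'=c(\sqrt\lambda v')$. Then $\langle c,c'\rangle=e^Z$, where

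$$Z=\tfrac12\langle\lambda v,v'-v\rangle-\tfrac12\langle v'-v,\lambda v'\rangle$$

has cost $O(T)$. Replacing $\lambda$ by $s\lambda$ shows that $e^{sZ}$ is an inner product of unit vectors, and hence so is $\int_0^1e^{sZ}ds$. Therefore $1-e^Z=-Z\int_0^1e^{sZ}ds$ has cost $O(T)$.

Put $f=B\phi$. The number $\langle\phi,f\rangle$ depends only on $U'$ and is at least $1/2$. It thus suffices to show that $e^Z\langle\phi,f\rangle$ has cost $O(T)$. By (3),

$$e^Z\langle\phi,f\rangle=e^Z\langle v'-v,fv'\rangle+e^Z\langle fv,v'-v\rangle.$$

The first term has cost at most $\sup\|fv'\|\le\sqrt2\,T$.

For the second, let $\mathsf n_x$ count the tensor factors of the coherent-state register that have label $x$. Define

$$\mathsf O=\sum_{x:\lambda(x)>0}B(x,\cdot)\otimes\big(\mathsf n_x/\lambda(x)-p_x\big).$$

The omitted rows of $B$ are zero. We have $\langle c,\mathsf n_xc'\rangle=\lambda(x)\langle v,\mathbf 1_xv'\rangle e^Z$. Also, $f(x)$ is the left side of (3) for the function $B(x,\cdot)$. Consequently,

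$$e^Z\langle fv,v'-v\rangle=\big\langle(v'-v)\otimes c,\ \mathsf O(v'\otimes c')\big\rangle+\big\langle \mathsf O(v\otimes c),\ (v'-v)\otimes c'\big\rangle .$$

In the state $c$ the counts are independent Poisson variables of means $\lambda(x)p_x$. In $c'$ their means are $\lambda(x)q_x$. Computing second moments gives

$$\|\mathsf O(v\otimes c)\|^2=\mathbb E_p\rho^{4/3}\le T^2,\qquad 
\|\mathsf O(v'\otimes c')\|^2\le4\,\mathbb E_p\rho^{4/3}+2\|B^{\mathsf T}\phi\|^2\le6T^2 .$$

Rule 1 and Lemma 1 finish the proof. $\square$

*Proof of Theorem 2(a).* Put $\gamma=(r-\mathcal R(T))/3>0$. By (5), every alternative lies in one of three compact classes, defined by

$$|\langle h_1,\phi\rangle|\ge R_1+\gamma,\qquad \langle\phi,h_2\phi\rangle\ge R_2+\gamma,\qquad \langle\phi,h_2\phi\rangle\le-R_2-\gamma .$$

Fix one class. The convex hull of its kernels $\phi\otimes\phi$ is disjoint from $\mathcal S_T$. Its members are positive semidefinite with diagonal at most $1$. The hull is therefore disjoint from the unit ball of the norm $\max\{T^2\|\cdot\|_{\rm op},T^{3/2}\|\cdot\|_{4,2}\}$.

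By separation and norm duality, there are $B_1$ of trace norm at most $T^2$ and $B_2$ with $\|B_2\|_{4/3,2}\le T^{3/2}$ such that

$$\langle\phi,(B_1+B_2)\phi\rangle\ge1$$

throughout the class. Factor $B_1=A_1^{\mathsf T}A_2$ with both Hilbert–Schmidt norms at most $T$.

Let $\rho(x)=\|B_2(x,\cdot)\|$ and $H=\{x:\rho(x)>T^3\}$. Let $B$ be $B_2$ with the rows in $H$ set to zero. Since $\mathbb E_p\rho^{4/3}\le T^2$,

$$\mathbb E_p[\rho\mathbf 1_H]\le T,\qquad \|B\|_{2,2}^2\le T^4 .$$

Hence the maps

$$A_3\phi=\sqrt{T/\rho}\;\mathbf 1_HB_2\phi,\qquad A_4=B/T,\qquad A_5=B^{\mathsf T}/T$$

also have Hilbert–Schmidt norm at most $T$. By $|\phi|\le1$ and Cauchy–Schwarz, $|\langle\phi,(B_2-B)\phi\rangle|\le\|A_3\phi\|$.

Lemma 3(i) detects the alternatives with $\|A_i\phi\|\ge1/4$ for some $i$. Every other alternative in the class has $\langle\phi,B\phi\rangle\ge1-\frac1{16}-\frac14>\frac12$ and is covered by Lemma 3(ii). Run the six tests for each of the three classes, each with error $1/100$, and reject if any test rejects. $\square$

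## 3 A conditional-expectation adversary

Let $w=(w_1,\dots,w_N)$ be a random string, each entry of which determines a label $\ell(w_j)\in\Omega$. The entries may contain further data, including real numbers. With independent uniform phases $\omega_j$, put

$$v=\frac1{\sqrt N}\sum_{j=1}^Ne^{i\omega_j}|\ell(w_j)\rangle|j\rangle,\qquad 
U_v=(|0\rangle+v)(|0\rangle+v)^\dagger-I . \tag{6}$$

Here $|0\rangle$ has an extra garbage index $j=0$, so it is orthogonal to $v$. The operator $U_v$ is a reflection with $U_v|0\rangle=v$. It is a finite-dimensional oracle for the empirical distribution of the labels.

For $I\subseteq[N]$, write $w_I$ for the corresponding substring and $I+j$ for $I\cup\{j\}$. We use $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is at most the Kullback–Leibler divergence.

**Lemma 4.** *Let $P_0,P_1$ be mutually absolutely continuous laws of $w$, and suppose that $N\ge(T+1)/\kappa^2$. Let $\alpha_I=\alpha_I(w_I)\in[0,1]$ satisfy $\alpha_\emptyset=1$, and $\alpha_I=0$ for $|I|\ge T$. Assume the following for both $b\in\{0,1\}$, all $I$, and almost all $w_I$.*

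*(A) For $j\notin I$, $\ \mathbb E_b[(\alpha_{I+j}-\alpha_I)^2\mid w_I]\le\kappa^2$.*

*(B) If $\alpha_I>0$ and $j\notin I$, then the two conditional laws of $w_j$ given $w_I$ satisfy $H^2\le\kappa^2$.*

*(C) For all square-integrable functions $f_j$,*

$$\operatorname{Var}_b\Big(\sum_{j\notin I}f_j(w_j)\ \Big|\ w_I\Big)\le\kappa^2N\sum_{j\notin I}\mathbb E_b\big[|f_j(w_j)|^2\mid w_I\big].$$

*If a $Q$-query algorithm rejects the oracle (6) with average probability $\pi_b$ under $P_b$, then $(\pi_0-\pi_1)^2\le32\kappa Q$.*

*Proof.* Let $L_I$ be the likelihood ratio of $w_I$ under $P_1$ relative to $P_0$. Define contractions $\Gamma_I:L^2(P_1)\to L^2(P_0)$ by

$$\Gamma_If=\alpha_I\sqrt{L_I}\;\mathbb E_1[f\mid w_I].$$

The adjoint is $\Gamma_I^\dagger f=\alpha_IL_I^{-1/2}\,\mathbb E_0[f\mid w_I]$. This is the same construction with the two laws exchanged.

Let $\mathcal L_b$ be the space of square-integrable functions of $(w,\omega)$ under law $b$. Fourier expansion in $\omega$ gives $\mathcal L_b=\bigoplus_{\mathbf n\in\mathbb Z^N}L^2(P_b)$. Let $\Gamma:\mathcal L_1\to\mathcal L_0$ act in sector $\mathbf n$ as $\Gamma_{\operatorname{supp}\mathbf n}$. Then $\|\Gamma\|\le1$ and $\Gamma\mathbf 1=\mathbf 1$. We extend $\Gamma$ by the identity on the algorithm's registers.

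Let $V_b$ be the isometry $f\mapsto fv$ on $\mathcal L_b$, and set $D=\Gamma V_1-V_0\Gamma$. Its output coordinate with garbage index $j$ shifts $\mathbf n$ to $\mathbf n+\mathbf e_j$. Distinct sectors therefore have orthogonal images. We may thus fix $f$ in a single sector, with support $I$.

*New positions.* For $j\notin I$, the operator $\Gamma_{I+j}$ commutes with multiplication by functions of $w_j$. Summing over labels, position $j$ contributes $\|(\Gamma_{I+j}-\Gamma_I)f\|^2/N$ to $\|Df\|^2$. Put $f_0=\mathbb E_1[f\mid w_I]$ and $f_j=\mathbb E_1[f\mid w_{I+j}]-f_0$. Then

$$(\Gamma_{I+j}-\Gamma_I)f=\sqrt{L_{I+j}}\,\alpha_{I+j}f_j+\sqrt{L_{I+j}}\,(\alpha_{I+j}-\alpha_I)f_0+\alpha_I\big(\sqrt{L_{I+j}}-\sqrt{L_I}\big)f_0 .$$

By (A) and (B), the last two terms each have $L^2(P_0)$ norm at most $\kappa\|f\|$. The first has norm at most $\|f_j\|$, taken in $L^2(P_1)$. The $f_j$ have conditional mean zero given $w_I$, so (C) gives

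$$\sum_j\|f_j\|^2=\Big\langle f,\sum_jf_j\Big\rangle\le\|f\|\Big(\kappa^2N\sum_j\|f_j\|^2\Big)^{1/2}.$$

Thus $N^{-1}\sum_j\|f_j\|^2\le\kappa^2\|f\|^2$. The new positions contribute at most $9\kappa^2\|f\|^2$ in total.

*Occupied positions.* Each $j\in I$ contributes at most $4\|f\|^2/N$. It contributes nothing if $|I|\ge T+1$, since both relevant blocks of $\Gamma$ then vanish. The total is at most $4\kappa^2\|f\|^2$. Hence $\|D\|\le4\kappa$. By symmetry, $D'=\Gamma^\dagger V_0-V_1\Gamma^\dagger$ also has norm at most $4\kappa$.

*The full oracle.* Let $\mathbf U_b$ apply $U_v$ pointwise in $(w,\omega)$. Relative to $|0\rangle$ and its orthogonal complement,

$$\Gamma\mathbf U_1-\mathbf U_0\Gamma=\begin{pmatrix}0&-D'^\dagger\\ D&DV_1^\dagger-V_0D'^\dagger\end{pmatrix},$$

which has norm at most $16\kappa$.

Purify the algorithm, and regard its state under law $b$ as a vector-valued function $\Psi_b$ of $(w,\omega)$. The quantity $\langle\Psi_0,\Gamma\Psi_1\rangle$ starts at $1$ and is unaffected by oracle-independent gates. A query changes it by at most $16\kappa$. This includes inverse queries, since $U_v$ is Hermitian, and controlled queries, whose inactive block commutes with $\Gamma$. Splitting the final states according to the answer bounds its final modulus by

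$$\sqrt{\pi_0\pi_1}+\sqrt{(1-\pi_0)(1-\pi_1)}\le1-\tfrac12(\pi_0-\pi_1)^2.\qquad\square$$

## 4 Completing the lower bounds

We begin with the worst-case bound. Its instances put essentially all their variance in one Hoeffding component.

*Proof of Theorem 1(b).* Point masses satisfy every variance promise, and a suitable kernel gives two of them means more than $2r$ apart. So one query is necessary. It remains to treat an index $j$ with $\beta:=3r/\sigma_j\le1/2$. Put $T=\beta^{-2/(j+1)}$, and let $N$ be large.

For every $j$-subset $e\subseteq[N]$, independently, choose a block of signs $(s_{i,e})_{i\in e}$. Under $P_b$, the block has density $1+b\beta\prod_{i\in e}s_{i,e}$ relative to uniform signs. Every proper subfamily of a block is uniform. Let

$$w_i=\ell(w_i)=\big(i,(s_{i,e})_{e\ni i}\big),$$

and let $\Omega$ be the set of all possible such labels.

Define a kernel $g$ of order $j$ as follows. If the indices of its arguments form a $j$-set $e$, it equals the product of their signs for $e$. Otherwise it is zero. Set

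$$h(x_1,\dots,x_k)=\sigma_j\sum_{|A|=j}g(x_A).$$

Let $p$ be uniform on $w_1,\dots,w_N$. Since $|g|\le1$, we have $\|h_j\|\le\sigma_j$, and the higher components vanish. Averaging $g$ over one argument, with the others distinct and fixed, averages $N-j+1$ independent signs of mean $b\beta$ and $j-1$ zeros. Therefore

$$\mathbb E_b\big\|\mathbb E_p[g\mid x_1,\dots,x_{j-1}]-b\beta\big\|^2_{L^2(p^{\otimes(j-1)})}=O_j(1/N).$$

As $N\to\infty$, the lower components tend to zero in probability, and $\theta_h(p)$ tends to $3rb\binom kj$. All the $\sigma_i$ are positive, so the promise holds with probability tending to one. For large $N$, an estimator thus distinguishes the two laws with $|\pi_0-\pi_1|\ge1/4$.

Apply Lemma 4 with $\alpha_I=(1-|I|/T)_+$ and $\kappa=1/T$. Condition (A) is immediate.

Given $w_I$, the signs of a new entry $w_i$ are independent. They are uniform, except that under $P_1$ those with $e\setminus\{i\}\subseteq I$ have mean $\pm\beta$. For $|I|<T$, the divergence is therefore at most $T^{j-1}\beta^2=T^{-2}$. This proves (B).

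For (C), the blocks remain independent given $w_I$. Expand each $f_i(w_i)$ orthogonally according to the set of blocks on which a term depends. A nonempty set of blocks occurs in at most $j$ of these expansions. Hence $\operatorname{Var}(\sum_if_i)\le j\sum_i\operatorname{Var}f_i$ conditionally on $w_I$, which gives (C) once $N\ge jT^2$. Lemma 4 now yields $Q=\Omega(T)$. $\square$

For Theorem 2 the kernel is prescribed, and only the distribution can be chosen. Fix $\Sigma\in\mathcal S_T$. All its entrywise powers satisfy

$$\Sigma^{\circ n}\in\mathcal S_T\qquad(n\ge1). \tag{7}$$

Indeed, entrywise multiplication by a positive semidefinite matrix with diagonal at most $1$ preserves positivity and does not increase the operator norm, by Schur's theorems. It does not increase the absolute value of any entry either.

Write $\Sigma(x,y)=a_x\cdot a_y$. Let $\xi$ be a standard Gaussian vector, and put

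$$G(x)=a_x\cdot\xi,\qquad \nu(x)=2-\Sigma(x,x)\in[1,2].$$

The string entries are $w_j=(x_j,z_j,y_j)$, where all $x_j,y_j$ are independent samples from $p$, independent of $\xi$. The two laws differ in the $z_j$:

- Under $P_0$, they are independent $\mathcal N(0,2)$ variables, independent of everything else.
- Under $P_1$, they are conditionally independent with laws $\mathcal N(G(x_j),\nu(x_j))$.

These laws are mutually absolutely continuous. The label $\ell(w_j)$ is $x_j$ if $z_j>0$, and $y_j$ otherwise.

**Lemma 5.** *For all sufficiently large $N$, these laws satisfy the hypotheses of Lemma 4 with $\kappa=O(1/T)$, where the constant is absolute.*

*Proof.* Under $P_1$, conditionally on $w_I$, the vector $\xi$ is Gaussian with covariance at most the identity. Let $m$ and $C$ be the conditional mean and covariance kernel of $G$. We regard them as functions of $w_I$ under either law. Put

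$$g(x)=\sum_{i\in I}\Sigma(x_i,x)^2,\qquad 
\alpha_I=\Big(1-\frac{|I|}T\Big)_+\big(1-T^2\|g\|^2\big)_+\big(1-T^2\|m\|^2\big)_+ .$$

Gaussian conditioning gives $\Sigma-C=\Sigma_{\cdot I}(\Sigma_{II}+\operatorname{diag}\nu(x_i))^{-1}\Sigma_{I\cdot}$, where the subscript $I$ denotes evaluation at the points $x_i$. Since $\nu\ge1$,

$$0\preceq C\preceq\Sigma,\qquad (\Sigma-C)(x,x)\le g(x). \tag{8}$$

Under $P_1$, a new observation $z$ at the point $x$ has conditional law $\mathcal N(m(x),s(x))$, where $s(x)=2-(\Sigma-C)(x,x)\in[1,2]$.

*Condition (B).* The divergence of $\mathcal N(m(x),s(x))$ from $\mathcal N(0,2)$ is $O(m(x)^2+g(x)^2)$. When $\alpha_I>0$, its average over $x$ is $O(T^{-2})$.

*Condition (C).* Under $P_0$ the entries are independent, so $\kappa^2N\ge1$ suffices. Under $P_1$, the derivative of $\mathbb E[f_j\mid\xi]$ in a unit direction $e$ is

$$\mathbb E\Big[f_j\,\frac{z_j-G(x_j)}{\nu(x_j)}\,(a_{x_j}\cdot e)\ \Big|\ \xi\Big].$$

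By Cauchy–Schwarz, its squared modulus is at most $\|\Sigma\|_{\rm op}\,\mathbb E[|f_j|^2\mid\xi]$. The Gaussian Poincaré inequality for the posterior of $\xi$ gives

$$\operatorname{Var}_1\big(\mathbb E[f_j\mid\xi]\ \big|\ w_I\big)\le T^{-2}\,\mathbb E_1[|f_j|^2\mid w_I].$$

The entries are independent given $\xi$. The law of total variance now gives (C) with the factor $1+NT^{-2}$ in place of $\kappa^2N$, which suffices for $N\ge T^2$.

*Condition (A).* The first two factors of $\alpha_I$ can only decrease when an entry is added. If either vanishes, there is nothing to prove. Assume therefore that $\|g\|\le1/T$. It suffices to bound the increment of each factor by $O(1/T)$ in conditional $L^2$. This is clear for the first factor.

Adding an entry at $x$ changes $\|g\|^2$ by

$$2(\Sigma^{\circ2}g)(x)+\|\Sigma^{\circ2}(x,\cdot)\|^2 .$$

By (7), this has $L^2(p)$ norm at most $3T^{-3}$, which handles the second factor.

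For the third, put $\tau(x)=\|C(x,\cdot)\|$. Every positive semidefinite $M$ satisfies $\|M(x,\cdot)\|^2\le\|M\|_{\rm op}M(x,x)$. Applying this to $C$ and to $\Sigma-C$, and using (8), we find

$$\tau(x)\le T^{-1},\qquad \tau(x)^2\le2\|\Sigma(x,\cdot)\|^2+2T^{-2}g(x),\qquad \|\tau^2\|\le4T^{-3}. \tag{9}$$

The new posterior mean is $m+\zeta C(x,\cdot)$, where $\zeta=(z-m(x))/s(x)$. Under either law, $|\zeta|\le|\eta|+|m(x)|$, where $\eta$ is, given $x$, a centered Gaussian of variance at most $2$. The increment of $u=T^2\|m\|^2$ therefore satisfies

$$|\Delta u|\le2T^2\Big(|\eta|\,|Cm(x)|+|m(x)|\,|Cm(x)|+\eta^2\tau(x)^2\Big)+2T^2m(x)^2\tau(x)^2 .$$

Use (9), together with $\|Cm\|\le T^{-2}\|m\|$ and $|Cm(x)|\le\|m\|/T$. The first summand has $L^2$ norm $O((1+u)/T)$, and the second has mean at most $2u/T^2$. Since $\min\{1,t\}^2\le t$ for $t\ge0$,

$$\mathbb E_b\Big[\min\Big\{1,\frac{|\Delta u|}{1+u}\Big\}^2\ \Big|\ w_I\Big]=O(T^{-2}).$$

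Finally, $(1-u)_+$ changes by at most $3\min\{1,|\Delta u|/(1+u)\}$. For $u\le2$ this follows from its Lipschitz bound. For $u>2$, any change requires $|\Delta u|\ge u-1\ge(1+u)/3$. This proves (A). $\square$

Under $P_0$, the labels are independent with law $p$. Under $P_1$, given $\xi$, they are independent with law

$$q_\xi=p\,(1+Y-\mathbb E_pY),\qquad Y(x)=\Phi\big(G(x)/\sqrt{\nu(x)}\big)-\tfrac12, \tag{10}$$

where $\Phi$ is the standard normal distribution function. Since $|Y|\le1/2$, we always have $q_\xi\le2p$. We must still show that $q_\xi$ is separated from $p$ with constant probability. For this we take $\Sigma$ to be optimal, since a rare event carrying much of the separation would then produce a better feasible kernel.

**Lemma 6.** *Let $B$ be symmetric, and let $\Sigma$ attain $R=\max_{M\in\mathcal S_T}|\langle B,M\rangle|>0$. Then*

$$\mathbb P\big[\,|\langle Y,BY\rangle|\ge R/28\,\big]\ge84^{-2}.$$

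*Proof.* The value $2Y(x)$ is the conditional mean, given $\xi$, of the sign of a noisy observation at $x$. Two such observations with independent noises have correlation $\Sigma(x,y)/2$. The Gaussian arcsine identity gives

$$\Sigma_Y(x,y):=\mathbb E[Y(x)Y(y)]=\frac1{2\pi}\arcsin\frac{\Sigma(x,y)}2 .$$

The series for $\arcsin(t/2)$ has linear coefficient $1/2$. Its remaining coefficients are nonnegative and sum to $\pi/6-1/2$. By (7), we conclude that $\Sigma_Y\in\mathcal S_T$ and

$$|\mathbb E\langle Y,BY\rangle|\ge\frac{1-\pi/6}{2\pi}R\ge\frac R{14}. \tag{11}$$

Let $E$ be any event, of probability $\delta$, and put $M=\mathbb E[\mathbf 1_E\,Y\otimes Y]$. We claim that

$$M\in3\sqrt\delta\;\mathcal S_T. \tag{12}$$

Certainly $M\succeq0$ and $M(x,x)\le\delta$. The map $\xi\mapsto Y\in L^2(p)$ is odd and $T^{-1}$-Lipschitz. For a unit vector $f$ and any $K:\Omega^2\to\mathbb R$, the Gaussian Poincaré inequality gives successively

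$$\mathbb E\langle f,Y\rangle^2\le T^{-2},\qquad \mathbb E\langle f,Y\rangle^4\le5T^{-4},$$

$$\operatorname{Var}\langle Y,KY\rangle\le T^{-2}\,\mathbb E\|(K+K^{\mathsf T})Y\|^2\le4T^{-4}\|K\|_{2,2}^2 .$$

The fourth-moment bound and Cauchy–Schwarz give $\|M\|_{\rm op}\le\sqrt{5\delta}\,T^{-2}$.

For the mixed norm, put $\Delta=M-\delta\Sigma_Y$. Then

$$\langle K,\Delta\rangle=\operatorname{Cov}\big(\mathbf 1_E,\langle Y,KY\rangle\big),\qquad 
\langle f,\Delta(x,\cdot)\rangle=\operatorname{Cov}\big(\mathbf 1_E,Y(x)\langle f,Y\rangle\big).$$

It follows that $\|\Delta\|_{2,2}\le2\sqrt\delta\,T^{-2}$ and $\max_x\|\Delta(x,\cdot)\|\le\sqrt\delta/T$. The product of these bounds is an upper bound for $\|\Delta\|_{4,2}^2$. Hence $\|M\|_{4,2}\le(\delta+\sqrt{2\delta})T^{-3/2}$, proving (12).

Now let $E$ be the event in the lemma. By (11), (12), and the maximality of $R$,

$$\frac R{14}\le\frac R{28}+|\langle B,M\rangle|\le\frac R{28}+3\sqrt\delta\,R.$$

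Thus $\sqrt\delta\ge1/84$. $\square$

*Proof of Theorem 2(b).* Apply Lemma 6 with $B=h_2$ if $R_2\ge\mathcal R(T)/2$, and with $B=h_1\otimes h_1$ otherwise. In either case, with probability at least $\delta_0=84^{-2}$,

$$2|\langle h_1,Y\rangle|+|\langle Y,h_2Y\rangle|\ge\mathcal R(T)/56\ge r .$$

Both $h_1$ and $h_2$ annihilate constants, so (5) holds for $q_\xi$ with $Y$ in place of $\phi$. Replacing $\xi$ by $-\xi$ negates the linear term and preserves the quadratic term. Therefore $q_\xi$ is a promised alternative with probability at least $\delta_0/2$.

Suppose that $Q$ queries suffice for the testing problem. Reduce the error to $\delta_0/8$ by a constant number of repetitions.

The oracle (6) prepares the empirical distribution $\hat q$ of the labels, whose underlying law is $q=p$ or $q=q_\xi$. We have $\mathbb EH^2(\hat q,q)\le|\Omega|/N$. Rescale the label blocks of $v$ to have the masses $q_x$, choosing any garbage index $j\ge1$ for an empty block. This gives a unit vector $\tilde v$ with $\|v-\tilde v\|=H(\hat q,q)$. Then $U_{\tilde v}$ is an exact oracle for $q$, and $\|U_v-U_{\tilde v}\|\le4H(\hat q,q)$.

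The bound $Q$ does not depend on $N$. A hybrid argument therefore shows that, as $N\to\infty$,

$$\pi_0\le\delta_0/8+o(1),\qquad \pi_1\ge(\delta_0/2)(1-\delta_0/8)-o(1).$$

Lemmas 4 and 5 give $Q=\Omega(T)$. $\square$

*Proof of Corollary 3.* Here $h_1=0$. By averaging, we may take $\Sigma$ to be translation invariant. If its eigenvalues on the characters are $s_j\ge0$, the constraints (2) become

$$\sum_js_j\le1,\qquad \max_js_j\le T^{-2},\qquad \sum_js_j^2\le T^{-3}.$$

Reality of $\Sigma$ imposes no further restriction on the optimum, since averaging $s$ over conjugate characters preserves feasibility and the objective. Restricting to eigenvalues of one sign loses at most a factor of $2$. So $\mathcal R(T)$ is within that factor of $\max_s\sum_j\lambda_js_j$.

Let $a$ and $b$ be the two terms in the claimed formula. The indices $j\le T$ contribute at most $a$, and those with $T<j\le T^3$ contribute at most $b$. The remaining indices contribute at most $\lambda_{T^3}\le a+\sqrt2\,b$.

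Conversely, $s_j=T^{-2}$ for $j\le T$ attains $a$. If $b>a$, take $s_j=T^{-3}\lambda_j/b$ for $T<j\le T^3$. Then $\sum_js_j^2=T^{-3}$, and $\sum_js_j\le1$ by Cauchy–Schwarz. Also $s_j\le T^{-2}$, because $b>a\ge\lambda_T/T$. This choice attains $b$, proving the formula.

For estimation, let $\tilde h$ retain the first $T^3$ terms of a real spectral decomposition of $h_2$. For every $q\le2p$,

$$|\theta_h(q)-\theta_h(p)-\theta_{\tilde h}(q)|\le\lambda_{T^3}\le\mathcal E(T).$$

At $q$, the two Hoeffding components of $\tilde h$ have norms at most $\sqrt2\,\lambda_1$ and $2(\sum_{j\le T^3}\lambda_j^2)^{1/2}$. Theorem 1(a) estimates $\theta_{\tilde h}(q)$ within $\mathcal E(T)$ using $O(T)$ queries.

For the lower bound, note that $\mathcal E(T)=O(\mathcal R(T)+\lambda_1/T)$. An estimator with error less than $r/2$ solves the testing problem, so Theorem 2(b) accounts for the first term.

For the second term, let $\psi$ be the real part of a character with absolute eigenvalue $\lambda_1$. Then $|\psi|\le1$ and $\|\psi\|^2\ge1/2$. Consider $p(1+t\psi)$ for $t=1/2$ and for $t=1/2-1/(4T)$. Their values of $\theta_h$ differ by $\Omega(\lambda_1/T)$, while they have reflection oracles at distance $O(1/T)$. By the hybrid argument, distinguishing them takes $\Omega(T)$ queries. $\square$
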